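\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\II}{\mathrm{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathds{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\dd}{\,\mathrm{d}}
\title{Entropy of Random-Free Exchangeable Graphs\\ to Within $o(1)$ Bits per Node}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graphon entropy vanishes whenever the edges of an exchangeable graph are determined by its latent positions, as in random geometric graphs. We determine the Shannon entropy of such graphs up to an error that vanishes per node. For a $\{0,1\}$-valued graphon with a smooth, nondegenerate boundary and latent dimension $d\ge2$, the entropy on $n$ nodes is $dn\log n+\kappa n+o(n)$, where $\kappa$ is given by an inference problem on a Poisson tree. The information content of the graph concentrates to the same precision. A single statistic, using no knowledge of the model, estimates the entropy from one graph with error $o(n)$ and yields a universal code. For the random geometric graph on the torus with mean degree $\delta\gg\log n$, the unlabeled graph has entropy $(d-1)\log\delta+c_d+o(1)$ per node, where $c_d$ depends only on the dimension. The main tool is a locality theorem for the entropy of Gaussian sign patterns.
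\end{abstract}

\section{Introduction}

How much information does a large network contain? If $G_n$ is sampled from a graphon $W$ and $h$ is the binary entropy function, then~\cite[Theorem D.5]{janson}
\begin{equation}\label{janson}
\HH(G_n)=\binom n2\iint h(W)+o(n^2).
\end{equation}
Skeja and Olhede~\cite{skeja} propose the integral in~\eqref{janson} as a measure of the complexity of a generating mechanism, and estimate it from a single graph. At the bottom of their scale lie the random-free graphons, which take only the values $0$ and $1$. This class includes random geometric graphs and random disk graphs. All of them receive complexity zero, whatever their dimension, connection rule or node distribution. Their entire information content is in the remainder of~\eqref{janson}.

This remainder cannot be computed edge by edge. The probability of a graph is the measure of the set of all latent configurations that produce it, and the freedom of each node to move depends on how every other node moves.

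\textbf{Our contributions.} For random-free graphons with a regular boundary we prove that
\[
\HH(G_n)=dn\log n+\kappa(W)\,n+o(n),
\]
and we identify $\kappa(W)$. At the same precision we prove an equipartition property, find the entropy of the unlabeled graph, and construct a universal estimator. Thus $(d,\kappa)$ is a complexity measure with the properties sought in~\cite{skeja}: it is independent of the representation of the graphon, it determines the optimal description length, and it can be estimated from one network. For random geometric graphs on the torus, one constant per dimension covers both dense and sparse graphs.

The proof reveals the latent positions up to a small Gaussian error. Only order $n$ node pairs then remain uncertain, and these form a locally tree-like system of almost linear inequalities. The posterior law of such a system is log-concave. We use this to show that its entropy is determined by local neighborhoods.

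Section~\ref{sec:background} defines the models and the limiting tree. Section~\ref{sec:main} states the general results, Section~\ref{sec:torus} treats the torus, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\subsection{Related Work}

\subsubsection{Entropy of Exchangeable and Geometric Graphs}
Hatami and Norine~\cite{hatami} show that the entropy of a random-free graphon can grow as fast as any subquadratic function, so an expansion like ours needs a regularity assumption. Loehde-Woolard and Meyer~\cite{loehde} give explicit bounds in~\eqref{janson} for piecewise H\"older graphons. The closest work is that of Vippathalla, Coon and Badiu~\cite{vippathalla} on random geometric graphs. They prove asymptotic upper bounds on the entropy and, under some conditions, a matching lower bound, which fixes the leading term. McDiarmid and M\"uller~\cite{mcdiarmid} count unit disk graphs and disk graphs up to factors $e^{O(n)}$. Paton et al.~\cite{paton} compare labeled and unlabeled entropies, including for one-dimensional geometric graphs, and Baker and Dettmann~\cite{baker} study small graphs and high-dimensional limits. For Erd\H{o}s--R\'enyi graphs, the unlabeled entropy is known through the linear term~\cite{choi}. To our knowledge, even the existence of a linear coefficient was not known for Euclidean random geometric graphs in any dimension $d\ge2$ in the regimes considered here.

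\subsubsection{Entropy of Sparse Inference Problems}
Several ideas in the proof have precedents. Conditioning on approximate latent positions is the method of~\cite{janson}. Tree formulas for entropy appear in~\cite{coja,abbe}, the chain rule in a random order is used in~\cite{austin}, and Poisson weighted trees come from the objective method~\cite{aldous}. Convexity underlies the solution of the Gardner problem in~\cite{shcherbina}. Contraction of Langevin dynamics is used in~\cite{funaki} to prove uniqueness of Gibbs measures. Our estimator is a mixture code, analyzed as in~\cite{yang}. The new steps are the reduction of a geometric graph to a sparse Gaussian problem and Theorem~\ref{thm:local}, which needs no weak-coupling assumption.

\section{Notation and Background}\label{sec:background}

Logarithms are natural. We write $\HH$ for Shannon entropy, $\II$ for mutual information, $\KL$ for relative entropy, and $\Ent(f)=-\int f\log f$. The standard Gaussian density is $\varphi$, and $\mathcal H^{d-1}$ is surface measure. Throughout, $d\ge2$ is fixed. Appendix~\ref{app:prelim} lists the standard results (P1)--(P6) that we use.

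\subsection{Graphon models}
Let $\xi_1,\dots,\xi_n$ be independent with law $\mu$. The graph $G_n$ on $[n]$ has adjacency matrix $A_{ij}=W(\xi_i,\xi_j)$ for $i\ne j$. Its law is $P_n$ and its isomorphism class is $[G_n]$. The graphons below can be transported to $[0,1]$, but it is convenient to keep their natural latent spaces.

\begin{definition}[Regular threshold graphon]\label{def:regular}
Let $\Omega\subset\R^d$ be bounded and open, with closure $K$. Let $\mu$ have a density $f$ that is continuous, positive and bounded on $\Omega$, and zero elsewhere. Let $F\in C^\infty(\R^d\times\R^d)$ be symmetric, and put
\[
W(x,y)=\one\{F(x,y)\le0\},\qquad a(x,y)=\nabla_xF(x,y),\qquad \Sigma_x=\{y\in K:F(x,y)=0\}.
\]
We call $W$ a \emph{regular threshold graphon} if, for every $x\in K$:
\begin{enumerate}
\item[(R1)] $a(x,y)\ne0$ for all $y\in\Sigma_x$;
\item[(R2)] the vectors $a(x,y)$, $y\in\Sigma_x\cap\Omega$, span $\R^d$;
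\item[(R3)] $\Sigma_x\cap\partial\Omega$ is $\mathcal H^{d-1}$-null, and so is $\Sigma_x\cap\Sigma_{x'}$ for every $x'\in K\setminus\{x\}$.
\end{enumerate}
\end{definition}

Condition (R2) says that moving a node in any direction changes its neighborhood. Condition (R3) says that different neighborhoods share no piece of boundary.

One example is the geometric graph in the unit cube, with $F=|x-y|^2-r^2$ and $0<r<\sqrt d/2$. Indeed, each sphere of radius $r$ centered in the cube has a nonempty open piece in its interior. Another, with $d=3$, is the intersection graph of disks with centers in $(0,1)^2$ and radii in $(r_0,r_1)$, where $0<r_0<r_1\le1/4$. There the sets $\Sigma_x$ are pieces of distinct circular cones.

\begin{definition}[Torus model]\label{def:torus}
Let $\mu$ be uniform on $K=\R^d/\mathbb Z^d$, so that $f=1$, and let $W(x,y)=\one\{|x-y|\le r\}$, using the Euclidean distance of the torus. The radius $r=r_n\le1/4$ may depend on $n$. With $\omega_d$ the volume of the unit ball, put $\delta=n\omega_dr^d$, which is asymptotically the mean degree. We assume $\delta/\log n\to\infty$.
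\end{definition}

\subsection{The boundary tree}
The following tree describes the node pairs that lie very close to the threshold. For a regular threshold graphon, define a measure on $\Sigma_x$ by
\[
\nu_x(\mathrm dy)=\frac{f(y)}{|a(y,x)|}\,\mathcal H^{d-1}(\mathrm dy).
\]
Its mass is bounded uniformly in $x\in K$, by (R1), symmetry and compactness.

\begin{definition}[Boundary tree]\label{def:tree}
For $\alpha>0$, the tree $\mathcal T_x(\alpha)$ has a root of type $x$. Independently for each vertex $v$, of type $x_v$, the types and offsets $(x_w,s_{vw})$ of its children form a Poisson process on $\Sigma_{x_v}\times\R$ with intensity $\alpha\,\nu_{x_v}(\mathrm dy)\dd s$. Each vertex has an independent hidden vector $U_v\sim\mathrm N(0,I_d)$, and each edge carries the bit
\begin{equation}\label{bit}
B_{vw}=\one\{s_{vw}+\langle a(x_v,x_w),U_v\rangle+\langle a(x_w,x_v),U_w\rangle\le0\}.
\end{equation}
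\end{definition}

Join the roots of independent trees $\mathcal T_x(\alpha)$ and $\mathcal T_y(\alpha)$ by an edge with offset $s$, and let $B_{x,y,s}$ be its bit. For $R\in\{0,1,\dots,\infty\}$, let $\mathcal F_R$ be generated by the types, offsets and bits in the first $R$ generations of the two trees. Define
\begin{equation}\label{edge-entropy}
\mathcal E_R(\alpha)=\frac12\int_K\int_{\Sigma_x}\int_\R\HH(B_{x,y,s}\mid\mathcal F_R)\dd s\;\nu_x(\mathrm dy)\,\mu(\mathrm dx).
\end{equation}
Gaussian tails make $\mathcal E_0$ finite, and $\mathcal E_R\downarrow\mathcal E_\infty$ by martingale convergence. For $L>0$ put
\begin{equation}\label{gammaLR}
\gamma_{L,R}=\int_0^L\mathcal E_R(\alpha)\dd\alpha-\frac d2\log(2\pi eL^2).
\end{equation}

For the torus model we use the \emph{isotropic tree}, which has no types. The offsets at each vertex form a Poisson process of rate $\alpha$ on $\R$. Each edge has an independent, observed, uniform unit vector $\theta_{vw}$, and
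\[
B_{vw}=\one\{s_{vw}+\langle\theta_{vw},U_v-U_w\rangle\le0\}.
\]
In~\eqref{edge-entropy}, the integrals over $x$ and $y$ are replaced by an average over the direction of the joining edge. The resulting numbers $\gamma_{L,R}$ depend on the model only through $d$.

\section{Entropy of an Exchangeable Graph With a Threshold Graphon Representative}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $W$ be a regular threshold graphon. Then the limit
\begin{equation}\label{gamma}
\gamma(W)=\lim_{L\to\infty}\gamma_{L,\infty}=\inf_{L>0,\;R<\infty}\gamma_{L,R}
\end{equation}
exists and is finite, and $0\le\gamma_{L,\infty}-\gamma(W)\le CL^{-2/3}\log L$ for $L\ge2$, where $C$ depends only on the model. With $\kappa(W)=\Ent(f)+\gamma(W)$,
\begin{align}
\HH(G_n)&=dn\log n+\kappa(W)\,n+o(n),\label{expansion}\\
\HH([G_n])&=(d-1)n\log n+(\kappa(W)+1)\,n+o(n),\label{structural}\\
\E\bigl|-\log P_n(G_n)-\HH(G_n)\bigr|&=o(n).\label{aep}
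\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

By~\eqref{expansion}, both $d$ and $\kappa(W)$ are determined by the laws $P_n$, so they are the same for equivalent graphons. By~\eqref{aep}, for any fixed $p\in(0,1)$, the smallest family of graphs with probability at least $p$ has $n^{dn}e^{\kappa(W)n+o(n)}$ members.

\subsection{Oracle Entropy}
We treat both models together. The length scale is $1/\lambda$, where
\[
\lambda=n\quad\text{in Definition~\ref{def:regular}},\qquad
\lambda=nd\omega_dr^{d-1}\quad\text{in Definition~\ref{def:torus}}.
\]
An oracle reveals
\[
Y_i=\xi_i-LZ_i/\lambda,\qquad i\in[n],
\]
where the $Z_i\sim\mathrm N(0,I_d)$ are independent of each other and of $\xi$. Since $G_n$ is a function of $\xi$,
\begin{equation}\label{decomp}
\HH(G_n)=\HH(G_n\mid Y)+\II(\xi;Y)-\II(\xi;Y\mid G_n).
\end{equation}
The middle term is elementary. The next two propositions handle the others.

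\begin{proposition}\label{prop:side}
In either model, for $L\ge2$,
\[
\limsup_{n\to\infty}\frac1n\II(\xi;Y\mid G_n)\le CL^{-2/3}\log L .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:side}.
\end{proof}

\begin{proposition}\label{prop:oracle}
In either model, for every $L>0$,
\[
\lim_{n\to\infty}\frac1n\HH(G_n\mid Y)=\int_0^L\mathcal E_\infty(\alpha)\dd\alpha .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:oracle}.
\end{proof}

Proposition~\ref{prop:side} forces $L$ to be large, and then the uncertain pairs form a graph of large mean degree. Convergence of its neighborhoods to a tree does not by itself give Proposition~\ref{prop:oracle}, because distant edges might jointly carry information about a given edge. The following theorem excludes this.

Let $\mathcal D$ be a graph on $m$ indices. Let $(g_e)$ be a centered Gaussian vector in which distinct nonadjacent indices are uncorrelated, and let $B_e=\one\{s_e+g_e\le0\}$ for real numbers $s_e$. Write $N_R(e)$ for the set of indices other than $e$ within distance $R$ of $e$. Let $\mathcal J_t$ contain each index independently with probability $t$, and define
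\begin{equation}\label{HR}
\HH_R(B)=\sum_e\int_0^1\E_{\mathcal J_t}\,\HH\bigl(B_e\mid B_{\mathcal J_t\cap N_R(e)}\bigr)\dd t .
\end{equation}

\begin{theorem}[Locality]\label{thm:local}
For all $D\ge1$ and $\varepsilon>0$ there is $R_0=R_0(D,\varepsilon)$ such that, for every such system and every $R\ge R_0$,
\[
\HH(B)\le\HH_R(B)\le\HH(B)+\varepsilon m+m_D\log2,
\]
where $m_D$ is the number of indices of degree greater than $D$ in $\mathcal D$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\subsection{Entropy Estimator}
Consider the countable family of probability densities $\tilde f$, in all dimensions, that are finite rational combinations of indicators of dyadic cubes. Fix positive weights $w(\tilde f)$ summing to one. For $\tilde f$ on $\R^d$, let $\mathcal P_n(\tilde f)$ be the finite set of functions on $(\operatorname{supp}\tilde f)^2$ that, on each cell of the grid of mesh $n^{-1/(4d)}$, equal a polynomial of degree less than $8d$ with coefficients in $n^{-2}\mathbb Z\cap[-n,n]$.

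For $p\in\mathcal P_n(\tilde f)$, let $Q_{n,\tilde f,p}$ be the law of the following graph. Draw $\xi_i$ independently from $\tilde f$, join $i$ and $j$ when $p(\xi_i,\xi_j)+p(\xi_j,\xi_i)\le0$, and then flip each pair independently with probability $n^{-2}$. Define
\[
Q_n=\sum_{\tilde f}\frac{w(\tilde f)}{|\mathcal P_n(\tilde f)|}\sum_{p\in\mathcal P_n(\tilde f)}Q_{n,\tilde f,p},
\qquad \widehat\HH=-\log Q_n(G_n).
\]
This statistic is invariant under relabeling and does not use the true $d$, $f$ or $F$.

\begin{theorem}\label{thm:estimator}
For every regular threshold graphon,
\[
\KL(P_n\|Q_n)=o(n)\qquad\text{and}\qquad\E\bigl|\widehat\HH-\HH(G_n)\bigr|=o(n).
\]
If $\hat d$ is the integer nearest to $\widehat\HH/(n\log n)$, then $\PP(\hat d=d)\to1$ and $\widehat\HH/n-\hat d\log n\to\kappa(W)$ in probability.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:estimator}.
\end{proof}

In particular, the Shannon code for $Q_n$ exceeds the entropy by $o(1)$ bits per node for every regular threshold graphon.

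\section{Entropy Under Special Assumptions: The Torus}\label{sec:torus}

On the torus, the radius affects only the length scale. Let $\gamma_d$ be defined by~\eqref{gamma} for the isotropic tree.

\begin{theorem}\label{thm:torus}
The constant $\gamma_d$ exists, is finite, and obeys the error bound in Theorem~\ref{thm:main}. In the torus model, \eqref{aep} holds and
\begin{align*}
\frac1n\HH(G_n)&=\log n+(d-1)\log\delta+c_d-1+o(1),\\
\frac1n\HH([G_n])&=(d-1)\log\delta+c_d+o(1),
\end{align*}
where $c_d=1+\log(d^d\omega_d)+\gamma_d$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Doubling the mean degree therefore adds asymptotically $d-1$ bits per node. Each choice of $L$ and $R$ in~\eqref{gammaLR} gives an upper bound on $\gamma_d$. For example, let $\Phi$ be the standard normal distribution function and $J=\int_\R h(\Phi(s))\dd s\approx1.81$. Then $\mathcal E_0=J/\sqrt2$, and taking $L=\sqrt2\,d/J$ gives $\gamma_d\le d\log\{J\sqrt e/(2\sqrt\pi\,d)\}$.

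\section{Conclusion}\label{sec:conclusion}

For regular threshold graphons, two invariants $d$ and $\kappa$ determine the information content up to $o(1)$ per node, and both can be estimated from a single graph. We do not have a closed form for $\gamma_d$, and we do not claim that $\widehat\HH$ can be computed efficiently. The results exclude latent dimension one, where the uncertain pairs need not be locally tree-like. They also exclude graphons that jump between two values inside $(0,1)$, whose posterior is not log-concave.

\appendix

\section{Proof of Proposition~\ref{prop:side}}\label{app:side}

In all proofs, $n$ is large. Constants $c,C>0$ depend only on the model unless stated otherwise, and only on $d$ for the torus.

\subsection{Geometric estimates}
For a regular threshold graphon, multiply $F$ by a smooth, symmetric, compactly supported cutoff equal to one near $K^2$. This bounds its derivatives and leaves $G_n$ unchanged. Put $S=nF$ and $\Delta=n$.

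On the torus, put $S(x,y)=\lambda(|x-y|-r)$ and $\Delta=\lambda r=d\delta$. Let $a(x,y)=(x-y)/|x-y|$, using the shortest representative of $x-y$.

In both models, $W=\one\{S\le0\}$, $\Delta\le\lambda\le Cn$, and $\Delta/\log n\to\infty$.

\begin{lemma}\label{lem:geom}
The following hold in both models.
\begin{enumerate}
\item[(a)] $|S(x,y)-S(x',y')|\le C_1\lambda(|x-x'|+|y-y'|)$ for all $x,y,x',y'$.
\item[(b)] $\mu\{y:|S(x,y)|\le t\}\le C(t/n)(1+t/\Delta)^{d-1}$ for $x\in K$ and $t>0$.
\item[(c)] $\mu\{y:W(x,y)\ne W(x',y)\}\ge c\min(\lambda|x-x'|,\Delta)/n$ for $x,x'\in K$.
\item[(d)] If $|S(x,y)|\le\Delta/2$, then for all $u,v\in\R^d$,
\[
\bigl|S(x+u/\lambda,y+v/\lambda)-S(x,y)-\langle a(x,y),u\rangle-\langle a(y,x),v\rangle\bigr|\le C(|u|+|v|)^2/\Delta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Threshold graphons.} Parts (a) and (d) follow from Taylor's theorem. By (R1) and symmetry, finitely many boxes cover $\{F=0\}\cap K^2$, on each of which some partial derivative in $y$ is bounded away from zero. Outside them, $|F|$ is bounded below on $K^2$. Fubini's theorem gives (b).

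If (c) fails, there are $x_k\to x$ and $x_k'\to x'$ in $K$, with $x_k\neq x_k'$, whose neighborhoods differ on a set of measure $o(|x_k-x_k'|)$. Suppose first that $x\ne x'$. By (R1)--(R3), there is $y\in(\Sigma_x\cap\Omega)\setminus\Sigma_{x'}$. Near $y$, the function $F(x,\cdot)$ takes both signs and $F(x',\cdot)$ takes only one. They therefore have strictly opposite signs on some closed ball in $\Omega$. This persists for $x_k,x_k'$, a contradiction.

Suppose next that $x=x'$. We may assume $(x_k'-x_k)/|x_k'-x_k|\to\theta$. By (R2), there is $y\in\Sigma_x\cap\Omega$ with $\langle a(x,y),\theta\rangle\ne0$. Exchanging $x_k$ and $x_k'$ if needed, we take it to be positive. On a fixed small ball about $y$ we then have $F(x_k',\cdot)-F(x_k,\cdot)\ge c|x_k'-x_k|$. The two neighborhoods differ on the part of this ball where $-c|x_k'-x_k|<F(x_k,\cdot)\le0$. By (R1) and positivity of $f$, this part has measure at least $c'|x_k'-x_k|$, again a contradiction.

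\emph{The torus.} Part (a) is the triangle inequality, and (b) is the bound on the volume of a shell. Since $r\le1/4$, a lifted ball overlaps at most one lift of another ball in positive volume. The symmetric difference thus has its Euclidean volume, which is at least $cr^{d-1}\min(|x-x'|,r)$. This gives (c). For (d), note that $r/2\le|x-y|\le3r/2$. If $|u-v|\le\Delta/4$, no wrapping occurs, and we use $0\le|z+w|-|z|-\langle z,w\rangle/|z|\le|w|^2/(2|z|)$. Otherwise the left side is at most $2|u-v|\le8|u-v|^2/\Delta$.
\end{proof}

\subsection{Locating a node}
Partition space into cubes of side $1/\lceil\lambda\rceil$, and let $q_j$ be the cube containing $\xi_j$.

\begin{lemma}\label{lem:locate}
For $1\le k<i\le n$ there is $\hat\xi_i\in K$, a function of $(q_j,A_{ij})_{j\le k}$, such that
\[
\PP(\lambda|\hat\xi_i-\xi_i|>t)\le C\exp\{-c(k/n)\min(t,\Delta)\},\qquad t>0 .
\]
\end{lemma}

\begin{proof}
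Call $x'\in K$ \emph{compatible} if for each $j\le k$ some $y\in q_j$ has $W(x',y)=A_{ij}$. The true position is compatible. Let $\hat\xi_i$ be a compatible point, chosen for each of the finitely many possible values of the data. Condition on $\xi_i=x$.

For a threshold graphon, every $x'\in K$ satisfies $\lambda|x'-x|\le C_0\Delta$ with $C_0=\operatorname{diam}K$. On the torus, every compatible point satisfies this with $C_0=3$, provided that $A_{ij}=1$ for some $j\le k$. The latter fails with probability at most $e^{-k\delta/n}$.

Let $\rho_0\le\rho\le C_0\Delta$. The shell $\{x'\in K:\rho\le\lambda|x'-x|\le2\rho\}$ contains an $(\varepsilon\rho/\lambda)$-net of at most $C\varepsilon^{-d}$ points. Call $y$ a \emph{witness} for the net point $z$ if
\[
W(z,y)\ne W(x,y)\qquad\text{and}\qquad|S(z,y)|>C_1(\varepsilon\rho+\sqrt d).
\]
Fix $\varepsilon$ small and $\rho_0\ge1$ large. By Lemma~\ref{lem:geom}(b) and (c), the witnesses for $z$ have measure at least $c\rho/n$. If some $\xi_j$ with $j\le k$ is a witness, Lemma~\ref{lem:geom}(a) shows that no point within $\varepsilon\rho/\lambda$ of $z$ is compatible. So the shell contains a compatible point with probability at most $Ce^{-ck\rho/n}$.

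For $t\ge\rho_0n/k$, sum this bound over those $\rho\in\{t,2t,4t,\dots\}$ that are at most $C_0\Delta$. For smaller $t$ the claim is trivial once $C$ is large.
\end{proof}

\subsection{The information bound}
Apply Lemma~\ref{lem:locate} with $i=k+1$, and put $V=\lambda|\hat\xi_i-\xi_i|\le Cn$. Give each cube a probability proportional to $(1+\lambda\operatorname{dist}(\text{cube},\hat\xi_i))^{-d-1}$. The normalizing sum is bounded. Also $\E\min(V,\Delta)\le Cn/k$. Bounding entropy by cross entropy, we get
\[
\HH(q_{k+1}\mid q_1,\dots,q_k,G_n)\le C+(d+1)\E\log(1+V)\le C\log(en/k)+Ce^{-ck\Delta/n}\log n .
\]
Fix $\varepsilon\in(0,1)$, and put $m=\lceil\varepsilon n\rceil$ and $q=(q_1,\dots,q_m)$. Sum over $k<m$, using $\HH(q_1)\le C\log n$ and $(n/\Delta)\log n=o(n)$. This gives
\[
\HH(q\mid G_n)\le Cn\varepsilon\log(e/\varepsilon)+o(n).
\]

Now let $\hat\xi_i$ be the center of $q_i$ for $i\le m$, and the estimator of Lemma~\ref{lem:locate} with $k=m$ for $i>m$. Then
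\[
\lambda^2\E|\hat\xi_i-\xi_i|^2\le C\varepsilon^{-2}+Cn^2e^{-c\varepsilon\Delta}=C\varepsilon^{-2}+o(1).
\]
Conditional mutual information is at most the mean relative entropy to any reference law that depends only on the conditioning variables. As reference law for $Y$, take the Gaussian centered at $\hat\xi$ with the same covariance as the oracle noise. We obtain
\[
\II(\xi;Y\mid G_n,q)\le\frac{\lambda^2}{2L^2}\sum_i\E|\hat\xi_i-\xi_i|^2\le\frac{Cn}{\varepsilon^2L^2}+o(n).
\]
On the torus this follows from data processing, applied to nearest lifts. Finally,
\[
\II(\xi;Y\mid G_n)\le\HH(q\mid G_n)+\II(\xi;Y\mid G_n,q),
\]
and the choice $\varepsilon=L^{-2/3}$ proves the proposition. \qed

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

Order the indices by independent uniform times in $[0,1]$. The chain rule gives
\begin{equation}\label{chain}
\HH(B)=\sum_e\int_0^1\E_{\mathcal J_t}\,\HH(B_e\mid B_{\mathcal J_t\setminus\{e\}})\dd t\le\HH_R(B).
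\end{equation}
For the upper bound, delete the indices of degree above $D$ and those of zero variance. The remaining system $B'$ satisfies $\HH_R(B)\le\HH_R(B')+m_D\log2$ and $\HH(B')\le\HH(B)$. We may therefore assume that all degrees are at most $D$ and, after rescaling, that all variances are one.

The covariance matrix $\mathsf C$ then has operator norm at most $D+1$. Write $g=\mathsf C^{1/2}U$ with $U\sim\mathrm N(0,I_m)$. Fix a set $\mathcal J$ of indices, and let $\pi_b$ be the law of $U$ given $B_{\mathcal J}=b$.

\emph{Step 1: a smooth approximation of the posterior.} Let $\varsigma(x)=1/(1+e^{-x})$ and $0<\tau\le1$. Given $U$, draw independent bits $\tilde B_e$, $e\in\mathcal J$, with success probabilities $\varsigma(-(s_e+g_e)/\tau)$. Let $\tilde\pi_b$ be the law of $U$ given $\tilde B=b$. The relative entropy of the law of $(U,B_{\mathcal J})$ with respect to that of $(U,\tilde B)$ is
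\[
\sum_{e\in\mathcal J}\E\log\bigl(1+e^{-|s_e+g_e|/\tau}\bigr)\le\frac{2\tau m}{\sqrt{2\pi}}\le\tau m .
\]
From now on $b=B_{\mathcal J}$ has its true law. The chain rule for relative entropy gives $\E\,\KL(\pi_b\|\tilde\pi_b)\le\tau m$.

The density of $\tilde\pi_b$ is proportional to $e^{-V_b}$, where
\[
V_b(u)=\frac{|u|^2}2+\sum_{e\in\mathcal J}\ell_e\bigl((\mathsf C^{1/2}u)_e\bigr),\qquad
\ell_e(x)=\log\bigl(1+e^{(2b_e-1)(s_e+x)/\tau}\bigr).
\]
We have $I_m\preceq\nabla^2V_b\preceq\Lambda I_m$ with $\Lambda=1+(D+1)/(4\tau^2)$. Writing $\mathcal W_2$ for the quadratic Wasserstein distance, (P3) gives
\begin{equation}\label{talagrand}
\E\,\mathcal W_2^2(\pi_b,\tilde\pi_b)\le2\tau m .
\end{equation}

\emph{Step 2: a local sampler.} Let $0<\eta\le1/\Lambda$. Starting from $u^0=0$, iterate
\[
u^{k+1}=u^k-\eta\nabla V_b(u^k)+\sqrt{2\eta}\,z^k,
\]
where the $z^k$ are independent standard Gaussian vectors, independent of $b$. The vectors $g^k=\mathsf C^{1/2}u^k$ satisfy
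\[
g^{k+1}_e=(1-\eta)g_e^k-\eta\sum_{e'\in\mathcal J}\mathsf C_{ee'}\,\ell'_{e'}(g^k_{e'})+\sqrt{2\eta}\,(\mathsf C^{1/2}z^k)_e .
\]
By induction, for $e\notin\mathcal J$, the variable $g_e^R$ is a function of the noise and of $B_{\mathcal J\cap N_R(e)}$ only.

Since $\E|U|^2=m$, \eqref{talagrand} implies $\E\int|u|^2\,\tilde\pi_b(\mathrm du)\le9m$. By (P4), \eqref{talagrand} and the triangle inequality,
\[
\Bigl(\E\,\mathcal W_2^2\bigl(\operatorname{Law}(u^R\mid b),\pi_b\bigr)\Bigr)^{1/2}\le\sqrt m\,\bigl\{\sqrt{2\tau}+2\Lambda\sqrt\eta+3(1-\eta)^R\bigr\}.
\]
Given $\beta>0$, choose $\tau$, then $\eta$, then $R_0$, so that the expression in braces is at most $\beta^2/\sqrt{D+1}$ for all $R\ge R_0$. These choices depend only on $D$ and $\beta$. Couple $U$ and $u^R$ optimally given $b$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{coupled}
\sum_e\E|g_e-g_e^R|\le\beta^2m .
\end{equation}

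\emph{Step 3: local prediction.} For $e\notin\mathcal J$, put
\[
p_e=\PP(B_e=1\mid b),\qquad
p_e^R=\E[p_e\mid B_{\mathcal J\cap N_R(e)}],\qquad
\hat p_e=\E\bigl[\varsigma(-(s_e+g_e^R)/\beta)\bigm|b\bigr].
\]
Since $\varsigma$ is $1/4$-Lipschitz,
\[
\E|p_e-\hat p_e|\le\E e^{-|s_e+g_e|/\beta}+\frac{\E|g_e-g_e^R|}{4\beta}.
\]
By~\eqref{coupled}, these errors sum to at most $2\beta m$. By Step 2, $\hat p_e$ is a function of $B_{\mathcal J\cap N_R(e)}$, so $\E|p_e-p_e^R|\le2\E|p_e-\hat p_e|$. Hence (P1) and Jensen's inequality give
\begin{equation}\label{gap}
\sum_{e\notin\mathcal J}\bigl\{\HH(B_e\mid B_{\mathcal J\cap N_R(e)})-\HH(B_e\mid B_{\mathcal J})\bigr\}
=\sum_{e\notin\mathcal J}\E\{h(p_e^R)-h(p_e)\}\le4\sqrt\beta\,m .
\end{equation}

Average~\eqref{gap} over $\mathcal J=\mathcal J_t$. The event $e\notin\mathcal J_t$ has probability $1-t$ and is independent of $\mathcal J_t\setminus\{e\}$. Comparing~\eqref{HR} with~\eqref{chain}, we find
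\[
\HH_R(B)-\HH(B)\le m\int_0^1\min\Bigl\{\log2,\frac{4\sqrt\beta}{1-t}\Bigr\}\dd t .
\]
This is at most $\varepsilon m$ when $\beta$ is small. \qed

\section{Proof of Proposition~\ref{prop:oracle}}\label{app:oracle}

Put $s_{ij}=S(Y_i,Y_j)/L$ and $\zeta_{ij}=C_1L(|Z_i|+|Z_j|)$. Then $\zeta_{ij}$ is independent of $\xi$, and
\begin{equation}\label{zeta}
|Ls_{ij}-S(\xi_i,\xi_j)|\le\zeta_{ij}.
\end{equation}
Fix an integer $T\ge1$. Let $\Gamma$ be the graph of pairs with $|s_{ij}|\le T$, which is a function of $Y$. Constants may now depend on $L$ and, except in Step 1, on $T$.

We use the following form of Fano's inequality. If $X,X'$ are bits and the event $E$ is determined by $Y$, then (P1) and the Cauchy--Schwarz inequality give
\begin{equation}\label{fano}
\int_E\HH(X\mid X',Y=y)\,\PP(Y\in\mathrm dy)\le2\sqrt{\PP(E)\,\PP(E,\,X\ne X')}.
\end{equation}

\emph{Step 1: pairs outside $\Gamma$.} Let $E_k=\{k<|s_{ij}|\le k+1\}$. By~\eqref{zeta} and Lemma~\ref{lem:geom}(b), $\PP(E_k)\le C(k+1)^d/n$. If $E_k$ occurs and $A_{ij}\ne\one\{s_{ij}\le0\}$, then $|S(\xi_i,\xi_j)|\le\zeta_{ij}$ and $\zeta_{ij}\ge Lk$. This has probability at most
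\[
\frac Cn\,\E\bigl[(1+\zeta_{ij})^d\,\one\{\zeta_{ij}\ge Lk\}\bigr]\le\frac Cn\,e^{-ck^2}.
\]
Sum~\eqref{fano} over $k\ge T$ and over all pairs. With $A_\Gamma=(A_{ij})_{ij\in\Gamma}$, we obtain
\begin{equation}\label{far}
0\le\HH(G_n\mid Y)-\HH(A_\Gamma\mid Y)\le Cne^{-cT^2}.
\end{equation}

\emph{Step 2: reduction to Gaussian signs.} By~\eqref{zeta} and Lemma~\ref{lem:geom}(b),
\begin{equation}\label{degree}
\PP(ij\in\Gamma\mid\xi_i,Z_i)\le C(1+|Z_i|)^d/n .
\end{equation}
Given $(\xi_i,Z_i)$, the degree of $i$ in $\Gamma$ is binomial. Its second moment is therefore bounded uniformly in $n$.

The pair $(Y_i,Z_i)$ has density $f(y+Lz/\lambda)\varphi(z)$, which converges in $L^1$ to $f(y)\varphi(z)$. By maximal coupling given $Y_i$, we can construct $U_i\sim\mathrm N(0,I_d)$, independent of $Y_i$, with $\PP(U_i\ne Z_i)\to0$. We do this independently over $i$. For $ij\in\Gamma$, put
\[
B_{ij}=\one\{s_{ij}+\langle a(Y_i,Y_j),U_i\rangle+\langle a(Y_j,Y_i),U_j\rangle\le0\}.
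\]
The bound~\eqref{degree} also holds given $U_i$, so $\PP(ij\in\Gamma,\,U_i\ne Z_i)=o(1/n)$. Suppose that $ij\in\Gamma$, $U_i=Z_i$, $U_j=Z_j$ and $A_{ij}\ne B_{ij}$. Then Lemma~\ref{lem:geom}(d) forces $|S(\xi_i,\xi_j)|\le C\zeta_{ij}^2/\Delta$. By Lemma~\ref{lem:geom}(b), this event has probability $O(1/(n\Delta))$. Hence $\PP(ij\in\Gamma,\,A_{ij}\ne B_{ij})=o(1/n)$. Applying~\eqref{fano} in both directions gives
\begin{equation}\label{linear}
\HH(A_\Gamma\mid Y)=\HH(B\mid Y)+o(n).
\end{equation}

\emph{Step 3: locality.} Given $Y$, Theorem~\ref{thm:local} applies to $B$, with $\mathcal D$ the line graph of $\Gamma$. Let $\HH_R(B)$ denote~\eqref{HR} computed given $Y$. The second moment bound on degrees gives $\E m\le Cn$ and $\E m_D\le Cn/D$. Since $D$ and $\varepsilon$ are arbitrary,
\begin{equation}\label{localized}
\lim_{R\to\infty}\limsup_{n\to\infty}\frac1n\bigl|\HH(B\mid Y)-\E\,\HH_R(B)\bigr|=0 .
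\end{equation}

\emph{Step 4: the local limit of $\Gamma$.} We claim that each neighborhood of fixed radius of node $1$, with its offsets and vectors $a$, converges in law to the corresponding neighborhood of the root in the boundary tree. Here the tree has intensity $L$, its root type has law $\mu$, and edges with $|s|>T$ are removed.

Consider first a threshold graphon. The density $f_n$ of $Y_1$ is bounded by $\sup f$, and $f_n(y_n)\to f(y)$ whenever $y_n\to y\notin\partial\Omega$. Its mass outside any fixed neighborhood of $K$ is $o(1/n)$. If $x_n\to x\in K$, then
\begin{equation}\label{intensity}
n\,\PP\bigl\{(Y_1,S(x_n,Y_1)/L)\in(\mathrm dy,\mathrm ds)\bigr\}\longrightarrow L\,\nu_x(\mathrm dy)\dd s
\quad\text{weakly on }\R^d\times[-T,T].
\end{equation}
To see this, use (R1) to cover $\Sigma_x$ by finitely many charts in which $F(x_n,\cdot)$ is one coordinate. Substitute $F=Ls/n$ and apply dominated convergence. The exceptional set $\Sigma_x\cap\partial\Omega$ is null by (R3).

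In the limiting tree the types are almost surely distinct, because $\nu_x$ has no atoms when $d\ge2$. Hence (R3) gives
\begin{equation}\label{null}
\nu_{x_w}(\Sigma_{x_v})=0\qquad\text{for distinct vertices }v,w .
\end{equation}

Explore $\Gamma$ breadth first from node $1$. Processing a node reveals the positions $Y_j$ of its unseen neighbors. Suppose inductively that the revealed positions and offsets converge in law to those of the tree. By Skorokhod representation, we may take the convergence to be almost sure.

Given the history, the unseen positions are independent, with density $f_n$ conditioned to avoid the shells $\{y:|S(Y_v,y)|\le LT\}$ of the processed nodes. These shells have mass $O(1/n)$. Apart from mass $o(1/n)$, they eventually lie in any prescribed neighborhoods of the compact sets $\Sigma_{x_v}$. By~\eqref{null}, removing them does not change the limit~\eqref{intensity} for the next node $w$. The Poisson limit theorem for binomial point processes completes the induction.

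The truncated tree is locally finite, so finitely many steps reach any fixed depth. By~\eqref{null}, $F(x_v,x_{v'})\ne0$ almost surely for distinct nonadjacent vertices of the tree. Thus, with probability tending to one, there are no additional edges among the revealed nodes. This proves the claim for threshold graphons.

On the torus, the direction from a given point to a uniform point in its shell is uniform and independent of the offset. The offset has density $n^{-1}L(1+Ls/\Delta)^{d-1}$ on $[-T,T]$. These facts replace~\eqref{intensity}. Dilate space by $1/r$ about $Y_1$, and pass to any subsequence along which $r$ converges. The shells then converge to unit spheres, in $\R^d$ or in a torus of side at least $4$. Spheres with distinct centers meet in a null set, which replaces~\eqref{null}. The same exploration gives the isotropic tree along every such subsequence, and hence along the full sequence.

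\emph{Step 5: evaluation.} Let $\Psi_R(\Gamma,e)\in[0,\log2]$ be the summand of~\eqref{HR} for the edge $e$. It depends only on a bounded neighborhood of $e$. It is continuous in the offsets and vectors wherever the vectors are nonzero, since it is built from Gaussian measures of finite intersections of half-spaces. Degrees are uniformly integrable by Step 2. Hence
\[
\frac1n\E\,\HH_R(B)=\frac12\,\E\sum_{j:\,1j\in\Gamma}\Psi_R(\Gamma,1j)
\]
converges to the same expression at the root of the tree.

By (P6), this limit is an integral against $\frac L2\,\mu(\mathrm dx)\nu_x(\mathrm dy)\dd s$, or its isotropic analogue, over two independent trees joined by an edge. Retaining edges with probability $t$ turns the two root components into trees of intensity $tL$. Bits outside these components involve other hidden vectors and can be ignored. The substitution $\alpha=tL$ gives
\[
\lim_{n\to\infty}\frac1n\E\,\HH_R(B)=\int_0^L\mathcal E_{R,T}(\alpha)\dd\alpha .
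\]
Here $\mathcal E_{R,T}$ is defined as in~\eqref{edge-entropy}, with all offsets, including $s$, restricted to $[-T,T]$.

As $R\to\infty$ and then $T\to\infty$, the conditioning $\sigma$-fields increase to $\mathcal F_\infty$. The integrand is bounded by that of $\mathcal E_0$. By martingale convergence and dominated convergence, the last integral tends to $\int_0^L\mathcal E_\infty$. Together with \eqref{far}, \eqref{linear} and \eqref{localized}, this proves the proposition. \qed

\section{Proofs of the Main Theorems}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:torus}}\label{app:main}

\emph{The expansion.} For a threshold graphon, $\Ent(f_n)\to\Ent(f)$. Indeed, convolution increases entropy. The matching upper limit follows from convergence of second moments and lower semicontinuity of $\KL(\cdot\|\varphi)$. On the torus $f_n=1$, and wrapping lowers the entropy of $LZ_i/\lambda$ by at most the entropy of its nearest lattice point, which is $o(1)$. In both models, therefore,
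\[
\frac1n\II(\xi;Y)=d\log\lambda+\Ent(f)-\frac d2\log(2\pi eL^2)+o(1).
\]
Put $b_n=\HH(G_n)/n-d\log\lambda-\Ent(f)$, which does not depend on $L$. By~\eqref{decomp} and Propositions~\ref{prop:side} and~\ref{prop:oracle}, for $L\ge2$,
\[
\gamma_{L,\infty}-CL^{-2/3}\log L\le\liminf_nb_n\le\limsup_nb_n\le\gamma_{L,\infty}.
\]
The last inequality holds for all $L>0$. It follows that $b_n$ has a finite limit, and that $\gamma_{L,\infty}$ tends to the same limit at the stated rate. Since $\gamma_{L,R}\downarrow\gamma_{L,\infty}$, this limit is also the infimum in~\eqref{gamma}. This proves~\eqref{expansion}. On the torus, substitute $\lambda^d=nd^d\omega_d\delta^{d-1}$.

\emph{The unlabeled graph.} By exchangeability,
\[
\HH([G_n])=\HH(G_n)-\log n!+\E\log|\mathrm{Aut}(G_n)| .
\]
By Stirling's formula, it suffices to show that the last term is $o(n)$. Let $\Xi=\{\xi_1,\dots,\xi_n\}$ be the unordered set of positions. Given $G_n$ and $\Xi$, the vector $\xi$ is uniform on $|\mathrm{Aut}(G_n)|$ orderings. As $\Xi$ is a function of $\xi$,
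\[
\E\log|\mathrm{Aut}(G_n)|=\HH(\xi\mid G_n,\Xi)\le\II(\xi;Y\mid G_n)+\sum_i\HH(\xi_i\mid Y_i,\Xi).
\]
Given $Y_i$ and $\Xi$, the point $\xi_i$ is identified by the number of points of $\Xi$ that are closer to $Y_i$. This number has mean at most $CnL^d/\lambda^d$, which tends to zero because $d\ge2$. Its entropy therefore tends to zero as well. Apply Proposition~\ref{prop:side} and let $L\to\infty$.

\emph{Equipartition.} Write $p$ for densities of $Y$. Bayes' rule gives
\[
-\log P_n(G_n)=\underbrace{-\log\PP(G_n\mid Y)}_{X_1}+\underbrace{\log\frac{p(Y\mid\xi)}{p(Y)}}_{X_2}-\underbrace{\log\frac{p(Y\mid\xi)}{p(Y\mid G_n)}}_{X_3}.
\]
By (P2), $\E|X_3|\le\II(\xi;Y\mid G_n)+2$.

The variable $X_2$ is the sum of the independent terms $\log p(Y_i\mid\xi_i)-\log f_n(Y_i)$. In both models, $\log p(Y_i\mid\xi_i)-d\log(\lambda/L)$ lies between $-C-|Z_i|^2/2$ and $C$. Also $\E\log^2f_n(Y_i)\le C$. This is trivial on the torus, and otherwise follows from $f_n\le\sup f$ and (P2) with $q=\varphi$. Hence $\operatorname{Var}X_2=O(n)$.

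The variable $X_1$ is a function of the independent pairs $(\xi_i,Z_i)$. Let $X_1^{(i)}$ be the same quantity with node $i$ removed, keeping $W$ and $\lambda$ fixed. Then
\[
X_1-X_1^{(i)}=-\log\PP(A_{i\cdot}\mid G_n-i,\,Y)\ge0 .
\]
Let $q$ be the law of the row $(\one\{s_{ij}\le0\})_{j\ne i}$ after independent flips of probability $1/n$. We have $-\log q(A_{i\cdot})\le N_i\log n+1$, where $N_i$ counts the $j\neq i$ with $|S(\xi_i,\xi_j)|\le\zeta_{ij}$. As in~\eqref{degree}, $\E N_i^2=O(1)$ for fixed $L$. By (P2) and (P5), $\operatorname{Var}X_1=O(n\log^2n)$.

Combining the three bounds with Proposition~\ref{prop:side}, we obtain
\[
\limsup_n\frac1n\E\bigl|-\log P_n(G_n)-\HH(G_n)\bigr|\le CL^{-2/3}\log L,
\]
with $C$ independent of $L$. Letting $L\to\infty$ proves~\eqref{aep}. \qed

\subsection{Proof of Theorem~\ref{thm:estimator}}\label{app:estimator}

Let $\bar f_k$ be the average of $f$ over dyadic cubes of side $2^{-k}$. By Lebesgue differentiation and bounded convergence, $\KL(f\|\bar f_k)=\Ent(\bar f_k)-\Ent(f)\to0$. Given $\varepsilon>0$, we can therefore fix $\tilde f$ in the countable family with $\KL(f\|\tilde f)\le\varepsilon$.

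The grid on $(\operatorname{supp}\tilde f)^2$ has $O(\sqrt n)$ cells, so $\log|\mathcal P_n(\tilde f)|=O(\sqrt n\log n)$. Take the Taylor polynomial of $F$ on each cell and round its coefficients. This gives $p\in\mathcal P_n(\tilde f)$ with $\sup|p-F|=O(n^{-2})$. By Lemma~\ref{lem:geom}(b), the two connection rules disagree on a pair drawn from $\mu\otimes\mu$ with probability $O(n^{-2})$. Data processing, applied to the joint laws of the positions and the graph, gives
\[
\KL(P_n\|Q_{n,\tilde f,p})\le n\varepsilon+\binom n2\,O(n^{-2}\log n).
\]
Since $Q_n\ge w(\tilde f)\,|\mathcal P_n(\tilde f)|^{-1}Q_{n,\tilde f,p}$, we get $\KL(P_n\|Q_n)\le n\varepsilon+O(\sqrt n\log n)$. As $\varepsilon$ is arbitrary, $\KL(P_n\|Q_n)=o(n)$. By (P2), $\E|\widehat\HH+\log P_n(G_n)|=o(n)$. The remaining claims follow from~\eqref{aep} and~\eqref{expansion}. \qed

\section{Preliminaries}\label{app:prelim}

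\begin{enumerate}
\item[(P1)] For $p,q\in[0,1]$, $h(p)\le2\sqrt p$ and $|h(p)-h(q)|\le h(|p-q|)$.

\item[(P2)] Let $X$ have density or mass function $p$, and let $q$ be another. Markov's inequality gives $\PP\{\log(q/p)(X)>t\}\le e^{-t}$. Consequently,
\[
\E|\log(p/q)(X)|\le\KL(p\|q)+2,\qquad\E(-\log p(X))_+^2\le2\,\E\log^2q(X)+4 .
\]
The same bounds hold conditionally.

\item[(P3)] \emph{Talagrand's inequality}~\cite{otto}. Let $\tilde\pi\propto e^{-V}$ on $\R^m$, with $V$ smooth and $\nabla^2V\succeq I_m$. Then $\mathcal W_2^2(\pi,\tilde\pi)\le2\,\KL(\pi\|\tilde\pi)$ for every probability measure $\pi$.

\item[(P4)] \emph{Langevin algorithm}~\cite[Theorem 1]{dalalyan}. Suppose in addition that $\nabla^2V\preceq\Lambda I_m$ and $0<\eta\le2/(1+\Lambda)$. If $u^{k+1}=u^k-\eta\nabla V(u^k)+\sqrt{2\eta}\,z^k$ with independent standard Gaussian $z^k$, then
\[
\mathcal W_2(\operatorname{Law}(u^R),\tilde\pi)\le(1-\eta)^R\,\mathcal W_2(\operatorname{Law}(u^0),\tilde\pi)+2\Lambda\sqrt{\eta m}.
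\]

\item[(P5)] \emph{Efron--Stein inequality}~\cite[Theorem 3.1]{blm}. Let $X$ and $X^{(i)}$ be square-integrable functions of independent variables, where $X^{(i)}$ does not depend on the $i$th variable. Then $\operatorname{Var}X\le\sum_i\E(X-X^{(i)})^2$.

\item[(P6)] \emph{Mecke's formula}~\cite[Theorem 4.1]{last}. For a Poisson process $\Pi$ with $\sigma$-finite intensity $\nu$ and a measurable $\psi\ge0$,
\[
\E\sum_{z\in\Pi}\psi(z,\Pi\setminus\{z\})=\int\E\,\psi(z,\Pi)\,\nu(\mathrm dz).
\]
\end{enumerate}

\end{document}
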